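# Efficient testing for equality of latent positions in random graphs with an unknown link function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to decide whether two given vertices of a latent position graph occupy the same position when the link function is unknown and may have infinite rank. We construct a polynomial-time test whose level is guaranteed in finite samples for every graph with independent edges.

To analyse its power, we assume that the latent space is compact and that the link is continuous in mean square. At the position under test, the link is identifiable and differentiable in quadratic mean with nonsingular information, and the latent distribution is locally $d$-dimensional. The edge probabilities stay away from one, and the average degree diverges at an arbitrary rate. Our statistic is then asymptotically equivalent to the score statistic of an oracle who knows the link and the positions of all other vertices. Its limit is chi-square with $d$ degrees of freedom and a noncentrality given by the Fisher information. At interior positions the test is locally asymptotically maximin, even among oracle tests. It uses no knowledge of the link, the dimension or the sparsity.

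A degree-corrected version has a chi-square limit and is optimal in the same sense when the edge density vanishes. An example shows that differentiability cannot be weakened to a Lipschitz condition. For generalized random dot product graphs, we also compute the efficiency of the tests based on adjacency and Laplacian spectral embedding.

## 1. Introduction

A latent position model [5] attaches an unobserved point $X_k$ to each vertex $k$. It joins vertices $k$ and $l$ independently, with probability proportional to a link function $\kappa(X_k,X_l)$. Stochastic block models, their degree-corrected versions [6] and generalized random dot product graphs (GRDPG) [12] have links of finite rank. Common links based on distance, such as $\exp(-|x-y|)$, have infinite rank.

A basic question about individual vertices is whether two of them, $i$ and $j$, have the same position. Fan, Fan, Han and Lv [3] and Du and Tang [2] addressed it for low-rank models, using Mahalanobis distances between rows of a spectral embedding. Du and Tang derived noncentral chi-square limits for both the adjacency and the Laplacian embedding. They left open how the two noncentralities compare, and how to test the hypothesis in a general latent position graph. Tang and Cape [15] have since calibrated a spectral test for links of infinite rank. To our knowledge, it has remained unknown how much power can be achieved when the link is not specified.

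A natural benchmark is an oracle who is told the link and the position of every vertex other than $i$ and $j$. The oracle faces a parametric two-sample problem in the latent dimension $d$. Its score statistic has $d$ degrees of freedom, whatever the rank of $\kappa$, and its local power is determined by the Fisher information.

In this paper we show that this benchmark can be attained from the graph alone. The conditions on the link are the classical ones for the oracle's own problem: continuity and identifiability on a compact space, and differentiability in quadratic mean at a single point. We also need the latent distribution to be $d$-dimensional near that point, edge probabilities bounded away from one, and a diverging average degree. There are no conditions on rank, signature, eigenvalue decay or eigenvalue gaps. The link may vanish, and the degree may grow more slowly than $\log n$.

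Differentiability alone provides no rate for estimating the derivative of the link, and two observations remove the need for one. First, under the null hypothesis any weighted sum of the differences $A_{il}-A_{jl}$ is exactly centred, provided the weights do not depend on the signs of these differences. The score therefore only has to be estimated consistently. Second, the score is needed only up to an invertible matrix, so distorted latent coordinates suffice. We obtain such coordinates from a coarse spectral embedding, and then estimate the score by regressing edges on them.

Section 2 gives the model and the estimator of the score. Section 3 contains the tests, their optimality, a counterexample for nondifferentiable links and a comparison with earlier work. Section 4 compares the adjacency and Laplacian tests with the efficient one. Section 5 discusses limitations. All proofs are in the Appendix.

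## 2. Model Setting

### 2.1. The latent position graph

The vertices are $1,\dots,n$ together with two further vertices $i$ and $j$. Throughout,
$$\rho_n\to\rho\in[0,1),\qquad N=n\rho_n\to\infty .$$

**Definition 2.1.** Let $F$ be a probability distribution with full support on a compact metric space $\mathcal X$. Let $\kappa:\mathcal X^2\to[0,1]$ be symmetric and measurable. The positions $X_1,\dots,X_n$ are i.i.d. from $F$. The positions $X_i,X_j\in\mathcal X$ are nonrandom and may depend on $n$. Given the latent variables, the edges $A_{kl}$ are independent Bernoulli variables with means $p_{kl}$.

- In the *standard model*, $p_{kl}=\rho_n\kappa(X_k,X_l)$. We put $Z_k=X_k$, $\vartheta_k=1$ and $f_x=\kappa(x,\cdot)$.
- In the *degree-corrected model*, $p_{kl}=\rho_n\theta_k\theta_l\kappa(X_k,X_l)$ with $\theta_k\le1$. The pairs $Z_k=(X_k,\theta_k)$, $k\le n$, are i.i.d., and $\theta_i,\theta_j$ are nonrandom. The $\theta_k$ and the function $\tau(x)=\mathbb E[\theta_1\kappa(x,X_1)]$ are bounded away from zero. We put $\vartheta_k=\theta_k\tau(X_k)$ and $f_x(y,\theta)=\theta\kappa(x,y)/\tau(x)$.

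Let $Q$ be the law of $Z_1$. In both models
$$p_{kl}=\rho_n\vartheta_kf_{X_k}(Z_l), \tag{1}$$
and the functions $f_x$ are uniformly bounded. In the degree-corrected model $\int f_x\,dQ=1$, so $N\vartheta_i$ is the expected number of neighbours of $i$ among $1,\dots,n$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$ for the Euclidean, spectral and $L^2(Q)$ norms. Integrals are with respect to $Q$ unless indicated otherwise. The single entry $A_{ij}$ is discarded throughout.

### 2.2. Regularity and non-identifiability

Fix $x_0\in\mathcal X$ and write $f=f_{x_0}$. Let $\xi:\mathcal X\to\mathbb R^d$, $d\ge1$, be a bounded measurable map with $\xi(x_0)=0$. It serves as a coordinate system. When $\mathcal X\subset\mathbb R^d$ one usually takes $\xi(x)=x-x_0$. Other choices accommodate manifolds and links with symmetries.

**Condition 1.** The map $x\mapsto f_x$ is continuous into $L^2(Q)$, and $\xi(x)\to0$ whenever $\|f_x-f\|_2\to0$.

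**Condition 2.** There is an $\mathbb R^d$-valued function $s$, with $\int ss^\top f$ finite and nonsingular, such that
$$\Bigl\|\sqrt{f_x}-\sqrt f-\tfrac12\xi(x)^\top s\sqrt f\Bigr\|_2=o(|\xi(x)|)\qquad\text{as }\xi(x)\to0 .$$
The left side is understood to vanish when $\xi(x)=0$.

**Condition 3.** There are constants $c,C>0$ such that, for $X\sim F$ and all small $t$,
$$ct^d\le\mathbb P(|\xi(X)|\le t)\le Ct^d,\qquad \operatorname{Cov}\bigl(\xi(X)\bigm||\xi(X)|\le t\bigr)\succeq ct^2\mathbf I .$$

Condition 2 is Le Cam's differentiability in quadratic mean [18, Chapter 7], and $s$ is the score. Condition 3 says that other vertices populate a neighbourhood of $x_0$.

For example, let $\kappa(x,y)=g(|x-y|)$, where $g$ is positive and continuously differentiable with $g'<0$ on $(0,\infty)$. Let $F$ have a density bounded above and below on a convex body. Then the standard model satisfies the conditions at every point. In much greater generality, they hold at almost every point where the information is nonsingular.

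**Proposition 2.2.** *In the standard model, suppose that $\mathcal X\subset\mathbb R^d$, that $F$ has a density, and that $x\mapsto\sqrt{f_x}$ is Lipschitz into $L^2(F)$. For $F$-almost every $x_0$ this map is differentiable at $x_0$. For $F$-almost every $x_0$ at which the derivative is injective, Conditions 1–3 hold for a map $\xi$ that equals $x-x_0$ near $x_0$.*

No identifiability assumption is made in this proposition.

### 2.3. The hypothesis and the oracle test

We test $\mathbb H_0:X_i=X_j$. In the degree-corrected model $\theta_i$ and $\theta_j$ are nuisance parameters. A *local alternative* is a sequence with
$$\sqrt N\,\xi(X_k)\to h_k,\qquad \vartheta_k\to\lambda_k>0\qquad(k=i,j). \tag{2}$$
We put $h=h_i-h_j$. This notion includes the null hypothesis $X_i=X_j=x_0$.

Let $\psi=s/(1-\rho f)$ in the standard model and $\psi=s$ in the degree-corrected model. Define
$$\mathbf J=\int\psi s^\top f,\qquad \Delta_k=\frac1{\sqrt N}\sum_{l=1}^n\psi(Z_l)\bigl(A_{kl}-\rho_n\vartheta_kf(Z_l)\bigr).$$
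In the standard model, $N\mathbf J$ is asymptotically the Fisher information for the position of one vertex when everything else is known. The oracle score statistic is
$$T^\circ=\tfrac12(\Delta_i-\Delta_j)^\top\mathbf J^{-1}(\Delta_i-\Delta_j).$$

### 2.4. Estimating the score by local spectral embedding

Let $\hat N$ be the average degree of the subgraph on $1,\dots,n$. Set
$$L=\max\{1,\lfloor\log\hat N\rfloor\},\quad \nu=e^L,\quad \hat\rho=\nu/n,\quad r=e^{-\sqrt L},\quad m=\lfloor rn/4\rfloor .$$
Let $V_1,V_2,V_3$ be the first three blocks of $m$ vertices, and let $V_4$ be the rest of $\{1,\dots,n\}$.

**Definition 2.3.** The estimated scores $\hat\psi_l$, $l\in V_4$, are computed in three steps.

1. *Embedding.* In the $V_1\times V_2$ submatrix of $\mathbf A$, set to zero each row and column whose sum exceeds $\nu$. Let $\hat{\mathbf B}$ be the singular value decomposition of the result, truncated at rank $\lceil\sqrt\nu\rceil$. For $k\in V_3\cup\{i,j\}$ let
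$$Y_k=\frac{\hat{\mathbf B}A_{k,V_2}}{m^{3/2}\hat\rho\,\hat\rho_k},\qquad A_{k,V_2}=(A_{kl})_{l\in V_2}.$$
Here $\hat\rho_k=\hat\rho$ in the standard model, and $\hat\rho_k=\max\{m^{-1}\sum_{l\in V_2}A_{kl},\,r\hat\rho\}$ in the degree-corrected model.

2. *Local coordinates.* Put $Y_0=(Y_i+Y_j)/2$ and $S=\{k\in V_3:|Y_k-Y_0|\le r\}$. Let $\hat d$ be the integer nearest to $\log(m/|S|)/\log(1/r)$, capped at $L$. Let $\bar Y$ be the mean of $\{Y_k\}_{k\in S}$, and let the columns of $\mathbf U$ be the first $\hat d$ principal directions of these points. Put $W_k=\mathbf U^\top(Y_k-\bar Y)/r$.

3. *Regression.* For $l\in V_4$ let
$$\hat a_l=\frac1{r|S|}\sum_{k\in S}\frac{W_kA_{kl}}{\hat\rho_k},\qquad \hat b_l=\frac1{|S|}\sum_{k\in S}\frac{A_{kl}}{\hat\rho_k},\qquad \hat\psi_l=\frac{\hat a_l}{v_r(\hat b_l)} .$$
Here $v_r(b)=\max\{b(1-\hat\rho b),r\}$ in the standard model, and $v_r(b)=\max\{b,r\}$ in the degree-corrected model.

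Ties are broken by a fixed rule. Any quantity left undefined, here or below, is set to zero.

**Theorem 2.4.** *In either model, assume Conditions 1–3 and $|\xi(X_i)|+|\xi(X_j)|=o(e^{-\sqrt{\log N}})$. Then $\mathbb P(\hat d=d)\to1$, and there are random $d\times d$ matrices $\mathbf H$ with $\|\mathbf H\|+\|\mathbf H^{-1}\|=O_{\mathbb P}(1)$ such that*
$$\frac1n\sum_{l\in V_4}f(Z_l)\,|\hat\psi_l-\mathbf H\psi(Z_l)|^2\to0\quad\text{in probability}. \tag{3}$$

The unknown matrix $\mathbf H$ reflects the freedom to reparametrize the latent space. It cancels from the statistics below.

## 3. Test Statistics Using the Estimated Score

### 3.1. Testing $\mathbb H_0:X_i=X_j$

Use the standard version of Definition 2.3. Put $D_l=A_{il}-A_{jl}$ and
$$T=\Bigl(\sum_{l\in V_4}\hat\psi_lD_l\Bigr)^{\!\top}\Bigl(\sum_{l\in V_4}\hat\psi_l\hat\psi_l^\top D_l^2\Bigr)^{\!\dagger}\Bigl(\sum_{l\in V_4}\hat\psi_lD_l\Bigr), \tag{4}$$
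where $\dagger$ denotes the pseudoinverse. To retain power when $X_i$ and $X_j$ are far apart, we add a small second term:
$$T^+=T+rR,\qquad R=\frac{\bigl|\sum_{l\in V_2}\hat{\mathbf B}_{\cdot l}D_l\bigr|^2}{\sum_{l\in V_2}|\hat{\mathbf B}_{\cdot l}|^2D_l^2}.$$
Recompute $T^+$ after multiplying the $D_l$ by independent uniform signs. Repeat this $n$ times to obtain $T_1^+,\dots,T_n^+$, and let
$$\hat p=\frac{1+\#\{b:T_b^+\ge T^+\}}{n+1}.$$
The test rejects at level $\alpha\in(0,1)$ when $\hat p\le\alpha$.

**Theorem 3.1.**

*(a) For every $n$ and every graph with independent edges such that $p_{il}=p_{jl}$ for all $l\le n$, we have $\mathbb P(\hat p\le\alpha)\le\alpha$.*

*(b) Assume the standard model and Conditions 1–3. Under every local alternative,*
$$T=T^\circ+o_{\mathbb P}(1)\rightsquigarrow\chi^2_d(\mu),\qquad \mu=\tfrac12h^\top\mathbf Jh .$$
*Moreover, $\hat p$ differs by $o_{\mathbb P}(1)$ from the $\chi^2_d$ tail probability of $T^\circ$. Hence the power converges to*
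$$\beta(\mu)=\mathbb P\bigl(\chi^2_d(\mu)>\chi^2_{d,1-\alpha}\bigr).$$

*(c) Under the same model and conditions, if $\sqrt N\xi(X_i)$ is bounded and $\sqrt N|\xi(X_j)|\to\infty$, then $\hat p\to0$ in probability.*

By part (b), our test and the oracle's test reach the same decision with probability tending to one. By part (a), a failure of the conditions cannot inflate the level.

### 3.2. Testing with degree-correction

Use the degree-corrected version of Definition 2.3, and let $t_k=\sum_{l\in V_4}A_{kl}$. Define $G$ by formula (4) with $D_l$ replaced by
$$D_l^*=A_{il}/t_i-A_{jl}/t_j .$$
The test rejects when $G>\chi^2_{\hat d,1-\alpha}$.

**Theorem 3.2.** *Assume the degree-corrected model and Conditions 1–3. Under every local alternative, $G\rightsquigarrow\chi^2_d(\mu)$, where*
$$\mu=h^\top\mathbf J\mathbf V^{-1}\mathbf Jh,\qquad \mathbf V=\int\psi\psi^\top f\,\bigl(\lambda_i^{-1}+\lambda_j^{-1}-2\rho f\bigr). \tag{5}$$
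*The test therefore has asymptotic level $\alpha$ and limiting power $\beta(\mu)$. If $\rho=0$, then*
$$\mu=\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}\,h^\top\mathbf Jh .$$

### 3.3. Optimality and the role of differentiability

An *oracle test* may depend on the graph, on $Z_1,\dots,Z_n$, and on $\kappa,Q,\rho_n,x_0,\vartheta_i,\vartheta_j$.

**Theorem 3.3.** *Assume Conditions 1–3 in the standard model, or in the degree-corrected model with $\rho=0$. Fix the sequences $\vartheta_i,\vartheta_j$, and suppose that there is a local alternative for every $(h_i,h_j)\in\mathbb R^{2d}$. Let $\phi_n$ be oracle tests with $\limsup\mathbb E\phi_n\le\alpha$ when $X_i=X_j=x_0$. Then for every $\mu>0$,*
$$\inf\ \liminf_{n\to\infty}\mathbb E\phi_n\le\beta(\mu),$$
*where the infimum is over the local alternatives with noncentrality $\mu$.*

The tests of Theorems 3.1 and 3.2 attain this bound. The required alternatives exist when $x_0$ is an interior point of $\mathcal X\subset\mathbb R^d$ and $\xi(x)=x-x_0$ nearby. With degree-correction, it suffices in addition that $\tau$ be continuous and that $\theta_i,\theta_j$ stay away from one.

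Without differentiability, the oracle can be ahead by a power of $N$.

**Theorem 3.4.** *There is a standard model with $[-1,1]\subset\mathcal X\subset\mathbb R$ and a Lipschitz link taking values in $[\frac14,\frac34]$ that has the following properties.*

*(a) Conditions 1 and 3 hold at $x_0=0$ with $\xi(x)=x$, and $\|\sqrt{f_x}-\sqrt{f_y}\|_2\asymp|x-y|$ on $[-1,1]$.*

*(b) Let $t_n$ be negative integer powers of $3$ with $N^{-1/2}\ll t_n\ll N^{-2/5}$. Compare $(X_i,X_j)=(0,0)$ with $(X_i,X_j)=(0,t_n)$. Some oracle test has both error probabilities tending to zero. However, the total variation distance between the two laws of the graph tends to zero.*

In this example even full knowledge of the link does not help. The example also shows that "almost every" in Proposition 2.2 cannot be replaced by "every".

### 3.4. Relationship with previous work

1. The tests of [2, 3] are for low-rank models. Xie [19] obtained a more powerful test for random dot product graphs from the one-step estimator of Xie and Xu [20]. His is the closest efficiency result. It uses the known bilinear link, has degrees of freedom equal to the rank, and requires degree of order at least $\log n$. Theorem 3.1 needs none of these. In return it needs Condition 3, which excludes the atoms of a block model.

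2. Tang and Cape [15] allow infinite rank and approximate the null law of a spectral statistic by a weighted sum of chi-square variables. Their analysis uses eigenvalue gaps and degree of order at least $\log n$. For links of infinite rank, their embedding dimension diverges. Our statistic keeps $d$ degrees of freedom and attains the oracle power.

3. Trosset, Gao, Tang and Priebe [16] consider random dot product graphs with positions on an unknown curve. They show that the power of a test based on the learnt curve approaches that of the corresponding test based on the true curve. Trosset and Priebe [17] develop this approach for manifolds. The idea of using the other vertices to learn the latent geometry before testing comes from this work. There the link is known, and the benchmark is a particular distance-based procedure.

4. Several ingredients are established. The manifold structure of graph embeddings is studied in [11], and local spectral embedding in [13]. Comparing vertices through common neighbours appears in [10, 21]. Feng [4] combines neighbour matching, sample splitting and local principal components to estimate nonlinear factor models. Estimating a score from a small part of the sample goes back to the theory of adaptive estimation [1, 14]. Calibration by sign changes is classical [9]. What is new here is that these ideas yield the efficient score, and the oracle's power, under Conditions 1–3 at every diverging degree.

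## 4. Efficiency of Adjacency and Laplacian Spectral Embedding

Consider a GRDPG with $\kappa(x,y)=x^\top\mathbf I_{a,b}y$, where $\mathbf I_{a,b}$ is diagonal with entries $\pm1$. Assume that $\kappa$ is bounded below on $\mathcal X\subset\mathbb R^d$ by a positive constant, and that $\mathbb E[XX^\top]$ is nonsingular. Put
$$g=\mathbf I_{a,b}X,\qquad v=f(X)\bigl(1-\rho f(X)\bigr),\qquad \tau(x)=\mathbb E\,\kappa(x,X).$$
Then $\mathbf J=\mathbb E[gg^\top/v]$. For a positive weight $w=w(X)$ define
$$\mathbf J_w=\mathbb E[wgg^\top]\,\mathbb E[w^2vgg^\top]^{-1}\,\mathbb E[wgg^\top].$$

**Proposition 4.1.** *Let $X_i,X_j\to x_0$ in $\mathbb R^d$ with $\sqrt N(X_i-X_j)\to h$. The noncentrality parameters of the adjacency and Laplacian tests in [2, Theorems 3.2 and 4.1] converge in probability to*
$$\mu_{\rm ASE}=\tfrac12h^\top\mathbf J_1h,\qquad \mu_{\rm LSE}=\tfrac12h^\top\mathbf J_{1/\tau}h .$$
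*We have $\mathbf J_w\preceq\mathbf J$, with equality if $wv$ is constant. Over all such models, the ratio $\mu_{\rm ASE}/\mu_{\rm LSE}$ can be arbitrarily small and arbitrarily large.*

The two embeddings thus weight a potential neighbour by $1$ and by the inverse of its expected degree. The efficient weight is $1/v$, which depends on the vertices being compared. That the efficient weight dominates is known for random dot product graphs [19, 20].

When all expected degrees are equal, $\mu_{\rm ASE}=\mu_{\rm LSE}$. In particular, the additional term for balanced block models in [2, Remark 4.3] vanishes in the limit. This also explains the close agreement seen in Model I of [2], where the expected degrees are nearly equal.

## 5. Discussion

Under Conditions 1–3, ignorance of the link and of the other positions costs nothing asymptotically when two vertices are compared. The degrees of freedom are set by the dimension of the latent space, and the rank of the link plays no role.

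The power results are for fixed $\kappa$, $F$ and $x_0$, and we claim no rate of convergence. The radius $r$ and the estimate $\hat d$ were chosen to work under minimal assumptions, and they converge slowly. We have not studied their numerical performance. Theorem 3.1(a) remains valid for any tuning that depends only on the subgraph on $1,\dots,n$ and on the sums $A_{il}+A_{jl}$.

For the degree-corrected test, the level is asymptotic and optimality is proved only for $\rho=0$. We leave open whether the oracle can be matched in dense graphs with unequal degree parameters.

## Appendix: Proofs of Main Results

Constants $c,C$ may depend on the model. "With high probability" means with probability tending to one.

### A.1. Preliminaries

For $z$ with position $x(z)$ and degree factor $\vartheta(z)$, let $\mathcal T\varphi(z)=\vartheta(z)\int f_{x(z)}\varphi$. The kernel of this integral operator takes values in $[0,1]$. Put
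$$\eta_x=\sqrt{f_x}-\sqrt f,\qquad \omega_x=f_x-f-\xi(x)^\top sf .$$

**Lemma A.1.** *Under Conditions 1–3:*

*(i) $\|\eta_x\|_2\le C|\xi(x)|$, $\|\omega_x\|_2\le C$, and $\|\omega_x\|_2=o(|\xi(x)|)$ as $\xi(x)\to0$;*

*(ii) the $d$ components of $\mathcal T(sf)$ are linearly independent;*

*(iii) $c|\xi(x)|\le\|\mathcal T(f_x-f)\|_2\le C|\xi(x)|$ for all $x\in\mathcal X$.*

*Proof.* The first two bounds in (i) follow from Condition 2 and boundedness. For the third, write
$$\omega_x=\bigl(\eta_x-\tfrac12\xi(x)^\top s\sqrt f\bigr)\bigl(\sqrt{f_x}+\sqrt f\bigr)+\tfrac12\xi(x)^\top s\sqrt f\,\eta_x .$$
Condition 2 handles the first term. Dominated convergence handles the second, since $\eta_x$ is bounded and tends to zero in measure.

Suppose $\mathcal T\varphi=0$. Then $\int f_x\varphi=0$ for almost every $x$, and hence for every $x$ by continuity and full support. Therefore $\xi(x)^\top\int sf\varphi=o(|\xi(x)|)$. The covariance bound in Condition 3 forces $\int sf\varphi=0$. So every $f_x$ and every component of $sf$ lies in $(\ker\mathcal T)^\perp$, on which $\mathcal T$ is injective. The components of $sf$ are linearly independent by Condition 2, which proves (ii).

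Parts (i) and (ii) give (iii) for small $|\xi(x)|$. Elsewhere the upper bound follows from boundedness. If the lower bound failed, there would be a convergent sequence $x_q\to x$ with $|\xi(x_q)|\ge c$ and $\mathcal T(f_{x_q}-f)\to0$. Then $f_x=f$ by injectivity, so $f_{x_q}\to f$. This contradicts Condition 1. ∎

**Reduction to nonrandom $L$.** The number of edges among $1,\dots,n$ has variance $O(n^2\rho_n+n^3\rho_n^2)$. Hence $\hat N/N$ converges in probability to a constant, which is positive because $\mathcal T\ne0$. With high probability, $L$ therefore equals one of three nonrandom sequences of the form $\log N+O(1)$. The approximations below are statements of convergence in probability, so it suffices to prove them for each such sequence.

From now on $L$ is nonrandom, except in the proof of Theorem 3.1(a). Then
$$\hat\rho\asymp\rho_n,\qquad r\sim e^{-\sqrt{\log N}},\qquad m\rho_n\asymp rN .$$
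Call a quantity *negligible* if it is $O_{\mathbb P}(N^{-c})$ for some $c>0$. It remains negligible after multiplication by any fixed power of $1/r$.

### A.2. Proof of Theorem 2.4

**Step 1: the embedding.** We use the following case of [8, Theorem 1.1]. Consider a graph on $M$ vertices with independent edges, and let $\delta=M\max p_{kl}$. With probability at least $1-1/M$, deleting the edges incident to any set of at most $10M/\delta$ vertices gives an adjacency matrix $\mathbf A'$ with
$$\|\mathbf A'-\mathbb E\mathbf A\|\le C(\sqrt\delta+\sqrt{\delta'}),$$
where $\delta'$ is the maximal degree after deletion.

Apply this, given the $Z_k$, to the bipartite graph between $V_1$ and $V_2$. By Chebyshev's inequality, a vertex has degree above $\nu$ with probability $O(r/N)$. The number of such vertices is $O_{\mathbb P}(r^2/\rho_n)$, while the theorem allows at least $10/\rho_n$. Let $\mathbf K=(p_{kl}/\rho_n)_{k\in V_1,l\in V_2}$. The trimmed matrix is then within $O_{\mathbb P}(\sqrt N)$ of $\rho_n\mathbf K$.

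Since $\|\mathbf K\|_F\le m$, the $q$th singular value of $\mathbf K$ is at most $m/\sqrt q$. Put $\mathbf M=\hat{\mathbf B}/(m\rho_n)$. Weyl's inequality and the rank bound give
$$\|\mathbf M-\mathbf K/m\|=O_{\mathbb P}\bigl(N^{-1/4}+N^{-1/2}/r\bigr),\qquad \frac{\|\mathbf M\|_F^2}{m\rho_n}=O_{\mathbb P}\bigl(N^{-1/2}/r\bigr). \tag{6}$$
Both quantities are negligible.

For $\varphi\in L^2(Q)$ let $\mathcal K\varphi=m^{-3/2}\mathbf K\,(\varphi(Z_l))_{l\in V_2}$. For nonrandom $\varphi$,
$$\mathbb E\bigl(|\mathcal K\varphi|-\|\mathcal T\varphi\|_2\bigr)^2\le4\|\varphi\|_2^2/m . \tag{7}$$
Indeed, $\mathcal K\varphi$ differs from the vector $m^{-1/2}(\mathcal T\varphi(Z_k))_{k\in V_1}$ by at most $\|\varphi\|_2^2/m$ in mean square. The squared length of this vector has mean $\|\mathcal T\varphi\|_2^2$ and variance at most $\|\varphi\|_2^2\|\mathcal T\varphi\|_2^2/m$. Now use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$.

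For $k\in V_3\cup\{i,j\}$ define
$$e_k=\frac{\mathbf MA_{k,V_2}}{\sqrt m\,\rho_n\vartheta_k}-\mathcal Kf_{X_k},\qquad \gamma_k=\frac{\rho_n\vartheta_k}{\hat\rho_k}.$$
Then $Y_k=(\rho_n/\hat\rho)\gamma_k(\mathcal Kf_{X_k}+e_k)$. Given the latent variables and $\hat{\mathbf B}$, the entries of $A_{k,V_2}$ are independent with means (1). Hence, whatever the position $X_k$,
$$\mathbb E\bigl[|e_k|^2\bigm|Z,\hat{\mathbf B}\bigr]\le C\|\mathbf M-\mathbf K/m\|^2+C\|\mathbf M\|_F^2/(m\rho_n), \tag{8}$$
which is negligible.

Let $\gamma=\rho_n/\hat\rho$ in the standard model, where $\gamma_k=\gamma$. Let $\gamma=1$ in the degree-corrected model. There $\sum_{l\in V_2}A_{kl}$ is binomial with mean $m\rho_n\vartheta_k$ given $Z_k$, so $\mathbb P(|\gamma_k-\gamma|>r^3)$ is negligible. In both models $\gamma_k\le C/r$.

Call $k\in V_3$ *good* if each of the following is at most $r^3$:
$$|e_k|,\qquad|\gamma_k-\gamma|,\qquad\bigl||\mathcal K\varphi|-\|\mathcal T\varphi\|_2\bigr|\ \text{ for }\varphi=f_{X_k}-f\text{ and }\varphi=\omega_{X_k}.$$
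By (7), applied given $X_k$, together with (8) and Markov's inequality, the fraction of bad vertices in $V_3$ is negligible.

Put $\gamma_*=\gamma\rho_n/\hat\rho\asymp1$. The same bounds for $k=i,j$, and the assumption $|\xi(X_k)|=o(r)$, give $Y_0=\gamma_*\mathcal Kf+o_{\mathbb P}(r)$. Since $|\mathcal Kf_x|\le C$, we obtain uniformly over good $k$
$$Y_k-Y_0=\gamma_*\mathcal K(f_{X_k}-f)+o_{\mathbb P}(r). \tag{9}$$

**Step 2: the local coordinates.** By (9) and Lemma A.1(iii), there are constants $c_1,C_1$ for which the following holds with high probability. Every good $k$ with $|\xi(X_k)|\le c_1r$ belongs to $S$, and every good $k\in S$ has $|\xi(X_k)|\le C_1r$.

Since $mr^d\to\infty$, Condition 3 gives $cmr^d\le|S|\le Cmr^d$ with high probability. Consequently $\hat d=d$ with high probability, and the fraction $\epsilon$ of bad vertices in $S$ is negligible.

For $k\in S$ put $x_k=X_k$ if $k$ is good and $x_k=x_0$ otherwise. Let $u_k=\xi(x_k)/r$, so that $|u_k|\le C_1$. Write $\operatorname{av}$ for the average over $k\in S$, and let $\mathbf\Sigma$ be the empirical covariance of the $u_k$.

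The good vertices with $|\xi(X_k)|\le c_1r$ form a fraction of $S$ that is bounded below. By Condition 3 and the law of large numbers, the empirical covariance of their $u_k$ is also bounded below. Thus $\mathbf\Sigma\succeq c\mathbf I$ with high probability.

Let $\mathbf\Gamma=\gamma_*\mathcal K(sf)$, an $m\times d$ matrix. By (7), polarization and Lemma A.1(ii), its singular values lie in $[c,C]$ with high probability. For good $k\in S$ we have $|\mathcal K\omega_{X_k}|\le\|\omega_{X_k}\|_2+r^3=o(r)$. For bad $k\in S$ we have $|Y_k-Y_0|\le r$ and $u_k=0$. So (9) yields
$$\operatorname{av}\bigl|(Y_k-Y_0)/r-\mathbf\Gamma u_k\bigr|^2=o_{\mathbb P}(1). \tag{10}$$

The covariance of the $Y_k/r$ is therefore $\mathbf\Gamma\mathbf\Sigma\mathbf\Gamma^\top+o_{\mathbb P}(1)$ in spectral norm, and its $d$th eigenvalue is bounded below. The matrix $\mathbf U$ contains its leading eigenvectors. It follows that $\mathbf U^\top\mathbf\Gamma\mathbf\Sigma\mathbf\Gamma^\top\mathbf U\succeq c\mathbf I$ with high probability, so $\mathbf U^\top\mathbf\Gamma$ is well conditioned. Define
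$$\mathbf H=\operatorname{av}W_ku_k^\top .$$
By (10), $\mathbf H=\mathbf U^\top\mathbf\Gamma\mathbf\Sigma+o_{\mathbb P}(1)$. Hence $\mathbf H$ and $\mathbf H^{-1}$ are bounded with high probability. By construction we also have
$$\operatorname{av}W_k=0,\qquad|W_k|\le2 . \tag{11}$$

**Step 3: the regression without noise.** Define functions of $z$ by
$$a=r^{-1}\operatorname{av}W_kf_{x_k},\qquad b=\operatorname{av}f_{x_k},\qquad \tilde\psi=\gamma a/v_r(\gamma b).$$
We claim that, uniformly over all arrays satisfying (11) and $|u_k|\le C_1$,
$$\int f\,|\tilde\psi-\mathbf H\psi|^2\to0 . \tag{12}$$
It suffices to consider an arbitrary sequence of such arrays along which $\mathbf H$ converges.

By the centring in (11), $a=\mathbf Hsf+r^{-1}\operatorname{av}W_k\omega_{x_k}$. Lemma A.1 gives $a-\mathbf Hsf\to0$ and $b\to f$ in $L^2(Q)$. In the standard model $\hat\rho\gamma=\rho_n$. In both models, therefore, $\sqrt f(\tilde\psi-\mathbf H\psi)\to0$ in measure. It remains to prove uniform integrability, which needs care because $f$ is not bounded below.

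Put $\sigma=r^{-1}(\operatorname{av}\eta_{x_k}^2)^{1/2}$. Minkowski's inequality gives
$$|\sqrt b-\sqrt f|\le r\sigma,\qquad \operatorname{av}\bigl(\sqrt{f_{x_k}}-\sqrt b\bigr)^2\le4r^2\sigma^2 .$$
By (11),
$$a=r^{-1}\operatorname{av}W_k\bigl(\sqrt{f_{x_k}}-\sqrt b\bigr)\bigl(\sqrt{f_{x_k}}+\sqrt b\bigr).$$
The Cauchy–Schwarz inequality gives $|a|\le8\sigma\sqrt b$. Directly from its definition, $|a|\le2b/r$. Since $\rho<1$, we have $|\tilde\psi|\le C|a|/b$, with $\tilde\psi=0$ where $b=0$. Hence $|\tilde\psi|\le C/r$ and
$$\sqrt f\,|\tilde\psi|\le\sqrt b\,|\tilde\psi|+r\sigma|\tilde\psi|\le C\sigma .$$
By Condition 2, $\sigma\le C|s|\sqrt f+\sigma'$ with $\|\sigma'\|_2\to0$. So $f|\tilde\psi|^2$ is uniformly integrable, and (12) follows.

**Step 4: the noise.** Let $\mathcal G$ be generated by the latent variables of $V_1\cup V_2\cup V_3$ and the edges used in the first two steps of Definition 2.3. Fix $l\in V_4$. Given $\mathcal G$, the variable $Z_l$ has law $Q$. Given also $Z_l$, the edges $A_{kl}$, $k\in S$, are independent.

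Under this conditioning, $A_{kl}/\hat\rho_k$ has mean $\gamma_kf_{X_k}(Z_l)$. Thus $r(\hat a_l-\gamma a(Z_l))$ and $\hat b_l-\gamma b(Z_l)$ have means of size $O(r^3+\epsilon/r)$. Their variances are $O(1/(r^2|S|\rho_n))$, which is negligible.

The function $v_r$ is $1$-Lipschitz on $[0,\infty)$ and at least $r$. Together with $|\tilde\psi|\le C/r$, this gives
$$|\hat\psi_l-\tilde\psi(Z_l)|\le r^{-1}|\hat a_l-\gamma a(Z_l)|+Cr^{-2}|\hat b_l-\gamma b(Z_l)| .$$
The conditional mean square of the right side is $O(r^2)$ plus a negligible term. With (12), this shows that the conditional mean of the left side of (3), given $\mathcal G$, tends to zero in probability. ∎

We will also use the deterministic bound
$$|\hat\psi_l|\le4/r \tag{13}$$
in the standard model. To see it, put $\bar A=\operatorname{av}A_{kl}$. By (11),
$$r\hat\rho\,|\hat a_l|\le2\operatorname{av}|A_{kl}-\bar A|=4\bar A(1-\bar A)\le4\hat\rho\,v_r(\hat b_l).$$

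### A.3. Local asymptotic normality

Let $\mathbb P_0$ be the joint law of the graph and $Z_1,\dots,Z_n$ when $p_{kl}=\rho_n\vartheta_kf(Z_l)$ for $k=i,j$. Under (2) we have $\lambda_kf\le1$ almost everywhere, so these probabilities stay away from one. Define $\mathbf V$ by (5) in both models. It is positive definite, and in the standard model $\mathbf V=2\mathbf J$.

**Lemma A.2.** *Under $\mathbb P_0$, the log likelihood ratio of a local alternative is*
$$\sum_{k=i,j}\Bigl(\sum_{l=1}^ng_{kl}-\frac{\varsigma_k^2}2\Bigr)+o_{\mathbb P}(1),$$
*where*
$$g_{kl}=\frac{h_k^\top s(Z_l)}{\sqrt N}\,\frac{A_{kl}-\rho_n\vartheta_kf(Z_l)}{1-\rho_n\vartheta_kf(Z_l)},\qquad \varsigma_k^2=\lambda_k\int\frac{(h_k^\top s)^2f}{1-\rho\lambda_kf}.$$
*Local alternatives are contiguous to $\mathbb P_0$, and under them $\Delta_i/\lambda_i-\Delta_j/\lambda_j\rightsquigarrow\mathcal N(\mathbf Jh,\mathbf V)$.*

*Proof.* Fix $k$ and put $c_n=\rho_n\vartheta_k$. Let $q_0$ and $q_1$ be the null and alternative densities of $(Z_l,A_{kl})$ with respect to $Q$ times counting measure. When $A_{kl}=1$, we have $\sqrt{q_1}-\sqrt{q_0}=\sqrt{c_n}\,\eta_{X_k}$. When $A_{kl}=0$,
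$$\sqrt{q_1}-\sqrt{q_0}=-\frac{c_n(f_{X_k}-f)}{\sqrt{1-c_nf_{X_k}}+\sqrt{1-c_nf}} .$$
Condition 2, Lemma A.1(i) and dominated convergence give, for this product measure,
$$n\int\bigl(\sqrt{q_1}-\sqrt{q_0}-\tfrac12g_{kl}\sqrt{q_0}\bigr)^2\to0 .$$
Also $n\mathbb Eg_{kl}^2\to\varsigma_k^2$. Lindeberg's condition holds because
$$n\,\mathbb E\bigl[g_{kl}^2;\,|g_{kl}|>\delta\bigr]\le C\int|s|^2f\,\mathbf 1\{C|s|>\delta\sqrt N\}\to0 .$$

Put $w_l=2(\sqrt{q_1/q_0}-1)(Z_l,A_{kl})$. The preceding facts imply
$$\sum_lw_l=\sum_lg_{kl}-\varsigma_k^2/4+o_{\mathbb P}(1),\qquad\sum_lw_l^2=\varsigma_k^2+o_{\mathbb P}(1),\qquad\max_l|w_l|=o_{\mathbb P}(1).$$
Expanding $2\sum_l\log(1+w_l/2)$, as in [18, Theorem 7.2], gives the contribution of row $k$. The two contributions add because the rows are conditionally independent.

By Lindeberg's theorem, the sums $\sum_lg_{kl}$ and the vectors $\Delta_k$ are jointly asymptotically normal. Quantities from different rows are uncorrelated. The vector $\Delta_k/\lambda_k$ has limiting covariance $\int\psi\psi^\top f(\lambda_k^{-1}-\rho f)$, and its limiting covariance with $\sum_lg_{kl}$ is $\mathbf Jh_k$. Le Cam's first and third lemmas [18, Chapter 6] complete the proof. ∎

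### A.4. Proofs of Theorems 3.1 and 3.2

**Theorem 3.1(a).** Exchanging $A_{il}$ and $A_{jl}$ for any set of indices $l$ preserves the law of the graph and changes the signs of those $D_l$. It leaves $r$, $\hat{\mathbf B}$, $Y_0$ and every $\hat\psi_l$ unchanged. Given the orbit of the graph under these exchanges, $T^+,T_1^+,\dots,T_n^+$ are therefore i.i.d. This proves (a).

**A common expansion.** Work under $\mathbb P_0$, in either model. Condition on everything except the edges between $\{i,j\}$ and $V_4$. For $k=i,j$, (3) and a conditional variance bound give
$$\frac1{\sqrt N}\sum_{l\in V_4}\hat\psi_l\bigl(A_{kl}-\rho_n\vartheta_kf(Z_l)\bigr)=\mathbf H\Delta_k+o_{\mathbb P}(1). \tag{14}$$
Here we also used that the terms of $\Delta_k$ with $l\notin V_4$ have total variance $O(r)$.

In the same way, (3) gives $N^{-1}\sum_{V_4}|\hat\psi_l-\mathbf H\psi(Z_l)|^2A_{kl}=o_{\mathbb P}(1)$. Truncating $\psi$ and applying Chebyshev's inequality, we get in probability
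$$\frac1N\sum_{V_4}\psi\psi^\top(Z_l)A_{kl}\to\lambda_k\int\psi\psi^\top f,\qquad \frac1N\sum_{V_4}\psi\psi^\top(Z_l)A_{il}A_{jl}\to\rho\lambda_i\lambda_j\int\psi\psi^\top f^2 .$$
Consequently, whenever $\hat\lambda_k\to\lambda_k$ in probability,
$$\frac1N\sum_{l\in V_4}\hat\psi_l\hat\psi_l^\top\Bigl(\frac{A_{il}}{\hat\lambda_i}-\frac{A_{jl}}{\hat\lambda_j}\Bigr)^2=\mathbf H\mathbf V\mathbf H^\top+o_{\mathbb P}(1). \tag{15}$$

**Theorem 3.1(b).** Take $\hat\lambda_k=1$. The matrix $\mathbf H$ cancels in (4), so $T=T^\circ+o_{\mathbb P}(1)$ under $\mathbb P_0$.

Under random signs, $R$ has conditional mean at most $1$. Thus $rR=o_{\mathbb P}(1)$ for the randomized statistic. By the symmetry used in (a), the same holds for the observed one.

With signs $\varepsilon_l$, the randomized $T$ equals $|\sum_l\varepsilon_ly_l|^2$, where
$$y_l=\Bigl(\sum_{l'\in V_4}\hat\psi_{l'}\hat\psi_{l'}^\top D_{l'}^2\Bigr)^{-1/2}\hat\psi_lD_l .$$
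We have $\sum_ly_ly_l^\top=\mathbf I$. By (13) and (15), $\max_l|y_l|=O_{\mathbb P}(1/(r\sqrt N))$. By Lindeberg's theorem, the conditional distribution function of $T_1^+$ converges uniformly, in probability, to that of $\chi^2_d$. The Monte Carlo error in $\hat p$ is $O_{\mathbb P}(n^{-1/2})$.

This proves both approximations in (b) under $\mathbb P_0$. By contiguity they hold under every local alternative, and Lemma A.2 gives the limit law of $T^\circ$.

**Theorem 3.1(c).** The conditional mean of $T_1^+$ is at most $\hat d+1$. By Markov's inequality it suffices to show that $T^+/(\hat d+1)\to\infty$ in probability. After passing to subsequences, there are two cases.

Suppose first that $|\xi(X_j)|\ge r^2$. Divide the numerator and denominator of $R$ by $m^3\rho_n^4$. The numerator becomes $|\mathcal K(f_{X_i}-f_{X_j})+e_i-e_j|^2$. By (7), (8) and Lemma A.1(iii), this is at least $cr^4$ with high probability. The denominator has conditional mean at most $2\|\mathbf M\|_F^2/(m\rho_n)$, which is negligible by (6). Hence $rR/(L+1)\to\infty$, and $\hat d\le L$.

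Suppose next that $|\xi(X_j)|\le r^2$, so that Theorem 2.4 applies. For $x\in\{X_i,X_j\}$ write $f_x-f=2\sqrt f\eta_x+\eta_x^2$. By (3), (13), Condition 2 and the Cauchy–Schwarz inequality,
$$\frac1n\sum_{V_4}\hat\psi_l\,(f_x-f)(Z_l)=\mathbf H\mathbf J\xi(x)+o_{\mathbb P}(|\xi(x)|)+O_{\mathbb P}(|\xi(x)|^2/r).$$
Since $f_x\le2f+2\eta_x^2$, we also have $n^{-1}\sum_{V_4}|\hat\psi_l|^2f_x(Z_l)=O_{\mathbb P}(1)$.

The conditional mean of $N^{-1/2}\sum\hat\psi_lD_l$ therefore diverges in norm, while its conditional variance is $O_{\mathbb P}(1)$. Likewise $N^{-1}\sum|\hat\psi_l|^2D_l^2=O_{\mathbb P}(1)$. Since $T\ge|\sum\hat\psi_lD_l|^2/\sum|\hat\psi_l|^2D_l^2$, we get $T\to\infty$ in probability. In this case $\hat d=d$ with high probability. ∎

**Theorem 3.2.** Since $\int f_x=1$ for all $x$, Lemma A.1(i) gives $\xi(x)^\top\int sf=o(|\xi(x)|)$. Condition 3 then gives $\int sf=0$. Under $\mathbb P_0$, it follows from (3) that
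$$\bar\psi=\sum_{V_4}\hat\psi_lf(Z_l)\Big/\sum_{V_4}f(Z_l)=o_{\mathbb P}(1).$$
Also $t_k/N\to\lambda_k$ in probability.

We have $\sum_{V_4}D_l^*=0$ and $\sum_{V_4}(\hat\psi_l-\bar\psi)f(Z_l)=0$. In the sum $\sum\hat\psi_lD_l^*$ we may therefore replace $\hat\psi_l$ by $\hat\psi_l-\bar\psi$, and then subtract $\rho_n\vartheta_kf(Z_l)$ from each $A_{kl}$. By (14),
$$\sqrt N\sum_{V_4}\hat\psi_lD_l^*=\mathbf H(\Delta_i/\lambda_i-\Delta_j/\lambda_j)+o_{\mathbb P}(1).$$
Apply (15) with $\hat\lambda_k=t_k/N$ to obtain
$$G=\bigl|\mathbf V^{-1/2}(\Delta_i/\lambda_i-\Delta_j/\lambda_j)\bigr|^2+o_{\mathbb P}(1).$$
Contiguity and Lemma A.2 finish the proof. ∎

### A.5. Proof of Theorem 3.3

Restrict attention to $h_i=\lambda_jh/(\lambda_i+\lambda_j)$ and $h_j=-\lambda_ih/(\lambda_i+\lambda_j)$. Put
$$u=\Bigl(\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}\mathbf J\Bigr)^{1/2}h .$$
In both cases covered by the theorem, the noncentrality is $|u|^2$. By Lemma A.2 the log likelihood ratio is $u^\top\Xi_n-|u|^2/2+o_{\mathbb P}(1)$, where $\Xi_n\rightsquigarrow\Xi\sim\mathcal N(0,\mathbf I)$ under $\mathbb P_0$.

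Let $\pi$ be a finitely supported distribution on the sphere $|u|^2=\mu$. The mixture likelihood ratio converges in law to $\Lambda_\pi=\int e^{u^\top\Xi-\mu/2}\,d\pi(u)$. It is uniformly integrable by contiguity. Hence, for every $t>0$,
$$\limsup_n\int\mathbb E_u\phi_n\,d\pi(u)\le t\alpha+\mathbb E(\Lambda_\pi-t)_+ .$$
The left side is an upper bound for the infimum in the theorem.

Let $\pi$ tend to the uniform distribution on the sphere. Then $\Lambda_\pi$ converges in $L^1$ to a strictly increasing function of $|\Xi|$. Take $t$ to be the value of this function at $|\Xi|^2=\chi^2_{d,1-\alpha}$. The right side then tends to $\beta(\mu)$. ∎

### A.6. Proof of Theorem 3.4

Let $\mathcal C$ be the Cantor set of points $z=2+\sum_{q\ge1}(1+b_q)3^{-q}$ with digits $b_q=b_q(z)\in\{-1,1\}$. Put $\mathcal X=[-1,1]\cup\mathcal C$. Let $F$ be the equal mixture of the uniform law on $[-1,1]$ and the law on $\mathcal C$ with independent uniform digits.

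Let $\chi_q$, $q\ge1$, be the piecewise linear partition of unity on $(0,1]$ with nodes $3^{-q}$. Thus $\chi_q(3^{-q})=1$, and $\chi_1=1$ on $[\frac13,1]$. Put $g_q(x)=x\chi_q(|x|)$ and $g_q(0)=0$. Define
$$\kappa(x,z)=\kappa(z,x)=\frac12+\frac14\sum_qg_q(x)b_q(z)\qquad(x\in[-1,1],\ z\in\mathcal C),$$
and let $\kappa=\frac12$ on all other pairs.

**(a)** The $g_q$ are uniformly Lipschitz and satisfy $|g_q|\le3^{1-q}$. At most two of them are nonzero at any point. The digit $b_q$ has Lipschitz constant at most $2\cdot3^q$. So $\kappa$ is Lipschitz. For $x,y\in[-1,1]$,
$$\|f_x-f_y\|_2^2=\frac1{32}\sum_q\bigl(g_q(x)-g_q(y)\bigr)^2\asymp(x-y)^2,$$
because at most four of the differences are nonzero and they sum to $x-y$. The same order holds for the square roots, since $\kappa\ge\frac14$. The function $f_x$ equals $\frac12$ only for $x=0$, so Condition 1 follows by compactness. Condition 3 is immediate.

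**(b)** Write $t=t_n=3^{-q}$. The oracle statistic $\sum_{l:X_l\in\mathcal C}b_q(X_l)(A_{jl}-\rho_n/2)$ has mean $0$ under the null and $Nt/8$ under the alternative. Its variance is $O(N)$ under both. It separates the hypotheses because $t\gg N^{-1/2}$.

For the lower bound, reveal all positions among $X_1,\dots,X_n$ that lie in $[-1,1]$. For each $X_l\in\mathcal C$, reveal every digit except $b_q$. This can only increase the total variation distance. Apart from the edges $A_{jl}$ with $X_l\in\mathcal C$, the data have the same law under both hypotheses.

Given all the other data, these edges are independent. Their means are $\rho_n/2$ under the null and $\rho_n(\frac12+\frac t4\bar b_l)$ under the alternative. Here $\bar b_l$ is the posterior mean of $b_q(X_l)$ given the edges from $l$ to the vertices $k\le n$ with $X_k\in[-1,1]$.

Let $P_+$ and $P_-$ be the mass functions of those edges for the two values of the digit. Given the revealed information, subadditivity of the squared Hellinger distance yields
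$$\mathbb E\bar b_l^2=\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\sum\bigl(\sqrt{P_+}-\sqrt{P_-}\bigr)^2\le C\rho_n\sum_{k:X_k\in[-1,1]}g_q(X_k)^2 .$$
The right side has expectation at most $CNt^3$. The edge $A_{jl}$ contributes at most $C\rho_nt^2\bar b_l^2$ to the Kullback–Leibler divergence. The total divergence is thus at most $CN^2t^5\to0$, and Pinsker's inequality gives the claim. ∎

### A.7. Proof of Proposition 2.2

Extend $x\mapsto\sqrt{f_x}$ to a Lipschitz map $\Phi:\mathbb R^d\to L^2(F)$. We use three standard facts about Lipschitz maps from $\mathbb R^d$ into a Hilbert space. The first is Rademacher's theorem, and the other two are in [7].

- $\Phi$ is differentiable almost everywhere.
- The set where $D\Phi$ is injective is a countable union of Borel sets on which $\Phi$ is bi-Lipschitz.
- For measurable $B$, with $\mathcal H^d$ denoting Hausdorff measure,
$$\int_B\det(D\Phi^*D\Phi)^{1/2}\,dx=\int\#\bigl(B\cap\Phi^{-1}(y)\bigr)\,d\mathcal H^d(y).$$

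Let $E$ be the set of density points of $\mathcal X$ that are Lebesgue points of the density of $F$ and at which $D\Phi$ exists and is injective. The area formula shows that $\Phi(\mathcal X\setminus E)$ is $\mathcal H^d$-null. So is the set of points with infinitely many preimages in $\mathcal X$. It also shows that the preimage in $E$ of an $\mathcal H^d$-null set is Lebesgue-null. Hence, for almost every $x_0\in E$, the set $\{x\in\mathcal X:f_x=f_{x_0}\}$ is a finite subset $\{x_0,\dots,x_q\}$ of $E$.

Let $E',E''$ be two bi-Lipschitz pieces of $E$. On $E'\cap\Phi^{-1}(\Phi(E''))$, the map $\zeta=(\Phi|_{E''})^{-1}\circ\Phi$ is Lipschitz. At almost every point $x$ of this set, $D\Phi(x)=D\Phi(\zeta(x))D\zeta(x)$. So, for almost every $x_0\in E$, there are invertible matrices $\mathbf M_a$ with $D\Phi(x_a)=D\Phi(x_0)\mathbf M_a$ for $0\le a\le q$.

Define $\xi(x)=\mathbf M_a(x-x_a)$ on disjoint small balls around the $x_a$, and let $\xi$ be a fixed nonzero vector elsewhere. Condition 1 follows by compactness.

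At a density point, every direction is a limit of secant directions of $\mathcal X$. Since $\Phi\ge0$ on $\mathcal X$, each directional derivative at $x_0$ is nonnegative on $\{f=0\}$. Considering opposite directions shows that it vanishes there. So Condition 2 holds with $s=2\nabla\Phi(x_0)/\sqrt f$ on $\{f>0\}$.

Finally, for $F$-almost every $x_0\in E$, the density of $\xi(X)$ has a Lebesgue point at $0$ with a positive value. This gives Condition 3. ∎

### A.8. Proof of Proposition 4.1

Put $\tau_n(x)=n^{-1}\sum_{l\le n}\kappa(x,X_l)$, $\tau_0=\tau(x_0)$ and $\mathbf M_w=\mathbb E[wXX^\top]$. Each noncentrality in [2] has the form $N\delta^\top(\mathbf\Sigma_i+\mathbf\Sigma_j)^{-1}\delta$.

For the adjacency test, $\delta=X_i-X_j$. By the law of large numbers, both covariance matrices converge to
$$\mathbf I_{a,b}\mathbf M_1^{-1}\,\mathbb E[vXX^\top]\,\mathbf M_1^{-1}\mathbf I_{a,b}=\mathbf J_1^{-1}.$$
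This gives $\mu_{\rm ASE}$.

For the Laplacian test, $\delta=X_i/\sqrt{\tau_n(X_i)}-X_j/\sqrt{\tau_n(X_j)}$ up to $o_{\mathbb P}(N^{-1/2})$. Both covariance matrices converge to $\tau_0^{-1}\mathbb E[v\zeta\zeta^\top]$, where
$$\zeta=\frac{\mathbf I_{a,b}\mathbf M_{1/\tau}^{-1}X}{\tau(X)}-\frac{x_0}{2\tau_0}.$$

Let $\bar x=\mathbb EX$ and $\mathbf C=\mathbf I-x_0\bar x^\top\mathbf I_{a,b}/(2\tau_0)$. This matrix has determinant $\frac12$. Differentiating $x/\sqrt{\tau_n(x)}$ gives $\sqrt N\delta\to\tau_0^{-1/2}\mathbf Ch$.

Since $\mathbf M_{1/\tau}\mathbf I_{a,b}\bar x=\bar x$, we have $\bar x^\top\mathbf M_{1/\tau}^{-1}X=\tau(X)$. Hence $\zeta=\mathbf C\,\mathbf I_{a,b}\mathbf M_{1/\tau}^{-1}X/\tau(X)$, and the limiting covariance is $\tau_0^{-1}\mathbf C\mathbf J_{1/\tau}^{-1}\mathbf C^\top$. The factors $\mathbf C$ and $\tau_0$ cancel, which gives $\mu_{\rm LSE}$.

In $L^2(v\,dF)$, the function $h^\top g/v$ has squared norm $h^\top\mathbf Jh$. Its projection on the span of the components of $wg$ has squared norm $h^\top\mathbf J_wh$. Hence $\mathbf J_w\preceq\mathbf J$, with equality when $wv$ is constant.

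For a small ratio, take $d=1$, $\rho=0$ and $\kappa(x,y)=xy$. Then $v/\tau$ is constant, and
$$\frac{\mu_{\rm ASE}}{\mu_{\rm LSE}}=\frac{(\mathbb EX^2)^2}{\mathbb EX\,\mathbb EX^3}.$$
If $X=1$ with probability $\epsilon^2$ and $X=\epsilon$ otherwise, this ratio is $(4+o(1))\epsilon$ as $\epsilon\to0$.

For a large ratio, take $\kappa(x,y)=x^\top y$, $X=\epsilon(1,U)^\top/\sqrt2$ and $x_0=\epsilon(1,0)^\top/\sqrt2$. Let $U$ equal $1/\epsilon$ with probability $\epsilon$, and otherwise be uniform on $\{0,1\}$. Then $v$ is constant, so $\mathbf J_1=\mathbf J$. The components of $g/\tau$ span the same space as $1$ and $(1+U\,\mathbb EU)^{-1}$. For $h=(-\mathbb EU,1)^\top$ we obtain
$$\frac{\mu_{\rm LSE}}{\mu_{\rm ASE}}=\operatorname{Corr}^2\Bigl(U,\frac1{1+U\,\mathbb EU}\Bigr)=O(\epsilon).$$
Indeed, the covariance is bounded, $\operatorname{Var}U\asymp1/\epsilon$, and the other variance is bounded below. ∎
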